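# The Value of Arbitrary Hints for Online Learning with Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which the learner sees a hint before each decision and pays $\gamma\|x_{t+1}-x_t\|^{1+\epsilon}$ for moving. Bhaskara, Cutkosky, Kumar, and Purohit found the optimal regret for two kinds of hint, with linear costs on a ball. We determine it, up to a factor $O(d\log T)$, for every kind of hint, on every convex domain in $\mathbb R^d$, with convex Lipschitz losses and any number of bad hints. Our main result is that the learner need not be told what the hints mean. If they take $k$ values, one algorithm attains this bound for all possible meanings at once, at the price of $O(kd\log T)$ additional bad hints. We also find the exact regret exponent of the best $k$-valued hint for linear costs on a ball. The two previously known exponents are the first nontrivial term and the limit of this sequence.

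## 1 Introduction

An online learner that faces convex Lipschitz losses for $T$ rounds can guarantee regret $O(\sqrt T)$ [17], and in general no better. Advance information about the next loss can lower this rate. Known examples are one coordinate of the cost vector [13], an estimate of the whole vector [14], and a direction correlated with it [8]. On the Euclidean ball a correlated direction gives logarithmic regret. This guarantee degrades gradually when some hints are bad [2], and it extends to several hint sequences [3].

**Hints and movement.** Acting on a hint requires moving. Bhaskara et al. [4] charged the learner $\gamma\|x_{t+1}-x_t\|^{1+\epsilon}$ per step and discovered that the kind of hint then changes the exponent of the regret. For linear costs on the ball, directional hints give $\tilde\Theta(T^{1/(2+\epsilon)})$. Hints that also indicate the length of the cost vector give $\tilde\Theta(T^{(1-\epsilon)/2})$ when $\epsilon\le1$. Each bound uses an algorithm and a hard instance built for that kind of hint.

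This separation raises three questions. What determines the value of a hint in general? Can a learner obtain that value when the hint is just a label, such as the output of a classifier, with no description of its relation to the loss? And if the hint can be designed, what should it say?

**Our results.** A *hint model* $\mathcal H$ specifies, for each hint, the set of losses for which that hint is correct. The sets are arbitrary, provided that every loss has a correct hint. Let $\mathcal R^*(\mathcal H,B)$ be the minimax regret when the model is known and at most $B$ hints are bad.

First, we give a one-round formula $\mathsf C(\mathcal H,B)$, involving one hint and two points of the domain, such that
$$\tfrac1{300}\,\mathsf C(\mathcal H,B)-\gamma-1\;\le\;\mathcal R^*(\mathcal H,B)\;\le\;O(d\log T)\,\bigl(1+\mathsf C(\mathcal H,B)\bigr)$$
(Theorems 3.7 and 4.2). The lower bound uses an i.i.d. sequence, stopped if it exhausts the budget $B$.

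Second, suppose that the hints take $k$ values and nothing else is known about them. One deterministic algorithm has regret
$$O(d\log T)\,\bigl(1+\mathcal R^*(\mathcal H,B+J)\bigr),\qquad J=O(kd\log T),$$
simultaneously for every $\mathcal H$ and $B$ (Theorem 3.7). With $R=1+\mathcal R^*(\mathcal H,B)$, this is $O(d\log T)(R+\sqrt{RJ})$. Thus ignorance of the model changes our bound by only a constant factor whenever $R\ge J$. For a list of $N$ candidate models over any hint space, the same holds with $J=1+\lceil\log N\rceil$.

Third, we solve the design problem for linear costs on the ball. Write $k=(d+1)L+q$ with $0\le q\le d$, and put
$$\kappa=\begin{cases}2(1+\epsilon+\dots+\epsilon^{L})&\text{if }q\ge1,\\ 2(1+\epsilon+\dots+\epsilon^{L-1})+\epsilon^L&\text{if }q=0.\end{cases}\tag{1}$$
For fixed $d$ and $k$, the best model with $k$ hints has regret $\tilde\Theta(T^{1/\kappa}+\sqrt B)$ (Theorems 3.9 and 4.3). Hence $d+1$ hint values are worth as much as the exact direction, and $d+2$ values are worth polynomially more. As $k$ grows, the exponent tends to that of length hints. On an interval with quadratic movement costs, the rate is $T^{1/(k+1)}$.

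The ratio of second moment to gap in our formula is related to the Bernstein condition and to mixability, which govern fast rates without hints or movement [10, 16]. The comparison of i.i.d. and adversarial regret through minimax duality goes back to [1]. Using two samples to cancel the stability term of a learner is an idea from work on probing [5]; see also [9]. From [4] we take the idea of playing a correction to a slowly moving point. Other algorithms adapt to several types of curvature [11] or to all proper losses [18], without hints or movement costs. Ryu et al. [15] allow uninterpreted finite-valued side information, but their bounds are of order $\sqrt T$, against a stronger comparator.

## 2 Preliminaries

Let $K\subset\mathbb R^d$ be compact and convex, scaled to have Euclidean diameter $1$. Let $\mathcal F$ be a class of convex $1$-Lipschitz functions on $K$ that contains every linear function $\langle c,\cdot\rangle$ with $\|c\|\le1$. Fix $\gamma,\epsilon>0$ and $T\ge2$, and write $p=1+\epsilon$. The learner knows all of these. Implicit constants depend only on $\gamma$ and $\epsilon$ unless we say otherwise.

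In round $t$ the learner receives a hint $h_t$ from a set $H$, plays $x_t\in K$, and observes $f_t\in\mathcal F$. Its regret on a sequence of length $n\le T$ is
$$\sum_{t=1}^n f_t(x_t)+\gamma\sum_{t=1}^{n-1}\|x_{t+1}-x_t\|^p-\min_{u\in K}\sum_{t=1}^n f_t(u).$$

A *hint model* is a family $\mathcal H=(\mathcal H_h)_{h\in H}$ of sets whose union is $\mathcal F$. Round $t$ is *bad* if $f_t\notin\mathcal H_{h_t}$. For example, the directional hints of [4] are unit vectors $h$ with $\mathcal H_h=\{c:\langle c,h\rangle\ge\alpha\|c\|^2\}$. We write $\mathcal R^*(\mathcal H,B)$ for the infimum, over randomized algorithms, of the worst expected regret on sequences with at most $B$ bad rounds.

For a pair $\pi=(u,v)\in K^2$ and a loss $f$, let
$$m_\pi=\frac{u+v}2,\qquad a_\pi(f)=\frac{f(u)+f(v)}2,\qquad \delta_\pi(f)=f(u)-f(v).$$
For a hint $h$, a pair $\pi$, and a finitely supported distribution $\mu$ on $\mathcal F$, let
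$$V=\mathbb E_\mu\,\delta_\pi(f)^2,\qquad b=\mu(\mathcal F\setminus\mathcal H_h),$$
$$\Delta=\mathbb E_\mu\, a_\pi(f)-\min_{z\in K}\bigl\{\mathbb E_\mu f(z)+\gamma\|z-m_\pi\|^p\bigr\}.$$
Convexity gives $\Delta\ge0$. Here $V$ measures the fluctuation between the two comparators, and $\Delta$ measures how far a learner starting at their midpoint can get ahead of their average in one step. Define
$$\mathsf C(\mathcal H,B)=\sup_{h,\pi,\mu}\ \min\Bigl\{\sqrt{TV},\ \frac V\Delta,\ \sqrt{\frac{BV}b}\Bigr\},\tag{2}$$
where a fraction with denominator zero is $+\infty$.

We will also use the abbreviations
$$\Gamma=2\cdot3^\epsilon\gamma,\qquad \theta=\tfrac13\,2^{-1/\epsilon},\qquad \Phi=\max\{1,T^{(1-\epsilon)/2}\}.$$
Note that $\gamma\theta^{-\epsilon}=\Gamma$.

## 3 Algorithms

Our main algorithm runs one inner learner for each pair of points in a net of $K$. An inner learner tries to beat the average loss of its two points by a margin proportional to their squared difference. An outer learner then aggregates the proposals.

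Both use a parameter $r\ge1$, which is selected in Section 3.4. Define the *shortfall* of a point $z\in K$ by
$$s(z,\pi,f)=\Bigl[f(z)+\gamma\|z-m_\pi\|^p-a_\pi(f)+\frac{\delta_\pi(f)^2}r\Bigr]_+ .$$
It is convex in $z$ and lies in $[0,2+\gamma]$.

We consider two settings.

* **(A)** There are $k$ hints and the model is unknown. Put $J=1+\lceil kd\log T\rceil$.
* **(B)** The set $H$ is arbitrary and the model belongs to a known list of $N$ models. Put $J=1+\lceil\log N\rceil$.

Let $\beta=r/T+r/J$, and let $Z_\pi$ be the compact convex set of points $z$ with $s(z,\pi,f)\le\beta$ for all $f\in\mathcal F$. A *table* for $\pi$ is a map $\zeta:H\to Z_\pi$.

The inner learner starts from a prior on tables. In (A), the prior is uniform on $Z_\pi^k$, with respect to volume in its affine hull. In (B), each listed model contributes one table: among the points $z\in Z_\pi$ whose shortfall is at most $r/T$ on all of $\mathcal H_h$, let $\zeta(h)$ minimize $\sup_{f\in\mathcal F}s(z,\pi,f)$. A model is skipped if some hint has no such point, and the prior is uniform on the remaining tables. If there is no table, the inner learner always proposes $m_\pi$.

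**Algorithm 1** Outer learner.

> Take a $1/T$-net $\mathcal N\subset K$ with $|\mathcal N|\le(3T)^d$.
> Let $Q_1$ be uniform on $\mathcal N^2$, and let $\eta=\theta/(32\cdot3^\epsilon(1+\gamma)r)$.
> In round $t$:
> 1. Pass $h_t$ to the inner learner of each $\pi\in\mathcal N^2$ and collect its proposal $z_t(\pi)$.
> 2. Set $\bar x_t=\mathbb E_{Q_t}m_\pi$ and play $x_t=(1-\theta)\bar x_t+\theta\,\mathbb E_{Q_t}z_t(\pi)$.
> 3. Observe $f_t$. Set $s_t(\pi)=s(z_t(\pi),\pi,f_t)$ and $\ell_t(\pi)=a_\pi(f_t)+2s_t(\pi)$.
> 4. Set $Q_{t+1}\propto Q_te^{-\eta\ell_t}$.

**Algorithm 2** Inner learner for the pair $\pi$.

> Weight the tables by the prior.
> In round $t$:
> 1. Propose $z_t(\pi)$, the weighted mean of $\zeta(h_t)$.
> 2. Observe $f_t$ and multiply the weight of each $\zeta$ by $\exp(-s(\zeta(h_t),\pi,f_t)/\beta)$.

### 3.1 Basic properties

We begin by showing that $\mathsf C$ is, up to constants, the smallest $r$ for which every hint has a response with small shortfall.

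**Lemma 3.1.** *Let $r\ge1$.*

1. *If $r\ge\mathsf C(\mathcal H,B)$, then for every $h$ and $\pi$ there is $z\in K$ with $s(z,\pi,f)\le r/T$ for all $f\in\mathcal H_h$. If $B\ge1$, the same $z$ satisfies $s(z,\pi,f)\le r/T+r/B$ for all $f\in\mathcal F$.*
2. *Suppose that for every $h$ and $\pi$ some $z$ has shortfall at most $r/T$ on $\mathcal H_h$ and at most $r/T+\beta'$ on $\mathcal F$, where $\beta'\ge0$. Then $\mathsf C(\mathcal H,B)\le3r+\sqrt{3r\beta'B}$ for every $B$.*
3. *For $z\in K$ and $\lambda\in(0,1]$, the point $z'=(1-\lambda)m_\pi+\lambda z$ satisfies*
$$f(z')+\gamma\lambda^{-\epsilon}\|z'-m_\pi\|^p\le a_\pi(f)+\lambda\bigl(s(z,\pi,f)-\delta_\pi(f)^2/r\bigr).$$

*Proof.* 1. Suppose first that $B\ge1$. For every $\mu$, one of the three terms in (2) is at most $r$, so $V/r\le\Delta+r/T+rb/B$. Equivalently,
$$\min_{z\in K}\mathbb E_\mu\Bigl[f(z)+\gamma\|z-m_\pi\|^p-a_\pi(f)+\frac{\delta_\pi(f)^2}r-\frac rB\mathbf 1\{f\notin\mathcal H_h\}\Bigr]\le\frac rT .$$
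The expectation is bounded, convex and continuous in $z$ on a compact convex set, and affine in $\mu$. Under these conditions the minimax theorem [6, Theorem 7.1] lets us exchange $\min_z$ and $\sup_\mu$. So one $z$ works for every $\mu$, and in particular for every point mass. For $B=0$, restrict $\mu$ to $\mathcal H_h$ and omit the indicator.

2. Taking expectations gives $V/r\le\Delta+r/T+\beta'b$. One of the three summands is at least $V/(3r)$. If $V>0$, this gives $V/\Delta\le3r$, or $TV\le3r^2$, or $V/b\le3r\beta'$.

3. By convexity, the left side is at most $(1-\lambda)a_\pi(f)+\lambda\bigl(f(z)+\gamma\|z-m_\pi\|^p\bigr)$. □

**Lemma 3.2.** *Every hint model satisfies the following.*

1. *$\mathsf C(\mathcal H,B)\ge\min(1,\gamma)\,T^{(1-\epsilon)/2}$ and $\mathsf C(\mathcal H,B)\ge\sqrt{\min(B,T)}$.*
2. *If $r=1+\mathsf C(\mathcal H,B)$, then $\mathsf C(\mathcal H,B+J)=O(r+\sqrt{rJ})$.*

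*Proof.* 1. Take a pair with $\|u-v\|=1$, and let $\lambda=\min(1,\gamma)T^{-\epsilon/2}$. Let $\mu$ be the point mass at the cost vector $\lambda(u-v)$, and let $h$ be a correct hint for it. Then $V=\lambda^2$, $b=0$, and
$$\Delta\le\sup_{y\ge0}(\lambda y-\gamma y^p)\le\lambda(\lambda/\gamma)^{1/\epsilon}\le\lambda/\sqrt T .$$
Hence $\mathsf C\ge\lambda\sqrt T$. For the second bound, let $\mu$ be uniform on $\pm(u-v)$. Then $V=1$, $\Delta=0$, and $b\le1$.

2. By Lemma 3.1(1), the hypothesis of Lemma 3.1(2) holds with $\beta'=\min(r/B,2+\gamma)$. Moreover, $\beta'(B+J)\le r+(2+\gamma)J$. □

The next lemma bounds both the loss and the movement of exponential weights by the same variances. Its first part is standard [7]. The proof is in Appendix A.

**Lemma 3.3.** *Let $Q_{t+1}\propto Q_te^{-\eta\ell_t}$ for $t\le n\le T$, where $\sup\ell_t-\inf\ell_t\le1/\eta$. Put $\sigma_t^2=\operatorname{Var}_{Q_t}\ell_t$.*

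1. *We have $\sum_t\mathbb E_{Q_t}\ell_t\le-\frac1\eta\log\mathbb E_{Q_1}e^{-\eta\sum_t\ell_t}+\eta\sum_t\sigma_t^2$.*
2. *Let $\bar x_t$ be the $Q_t$-mean of a fixed $K$-valued function, and suppose that $\eta\Gamma\Phi\le1$. Then any points $x_t$ satisfy*
$$\gamma\sum_{t<n}\|x_{t+1}-x_t\|^p\le\Gamma\sum_t\|x_t-\bar x_t\|^p+\eta\sum_t\sigma_t^2+\Gamma\Phi.$$

### 3.2 Convex losses

Fix a sequence with at most $B$ bad rounds for a model $\mathcal H$. In setting (B), assume that $\mathcal H$ is on the list. We first bound the shortfall of each inner learner.

**Lemma 3.4.** *If $r\ge\mathsf C(\mathcal H,B+J)$, then $\sum_ts_t(\pi)\le8r$ for every $\pi$.*

*Proof.* Apply Lemma 3.1(1) with budget $B+J$. It gives a table $\zeta^*$ with shortfall at most $r/T$ on good rounds and at most $r/T+r/(B+J)\le\beta$ on every loss. In (B), the table contributed by $\mathcal H$ therefore exists and obeys the same bounds, and we take it as $\zeta^*$. The total shortfall of $\zeta^*$ is at most $2r$.

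In (A), the tables $(1-1/T)\zeta^*+\zeta/T$ with $\zeta\in Z_\pi^k$ have prior mass at least $T^{-kd}$. By convexity, each has total shortfall at most $2r+\beta$. (This is the usual shrinking argument, as in [12].) Thus in both settings, tables of total shortfall at most $2r+\beta$ have prior mass at least $e^{1-J}$. The final total weight is therefore at least $e^{-J-2r/\beta}$.

On the other hand, $e^{-y}\le1-y/2$ on $[0,1]$. By convexity of the shortfall, round $t$ multiplies the total weight by at most $e^{-s_t(\pi)/(2\beta)}$. Hence $\sum_ts_t(\pi)\le4r+2\beta J$, which is at most $8r$ when $J\le T$. When $J>T$, we have directly $\sum_ts_t(\pi)\le\beta T\le2r$. □

This lemma does not yet control the aggregate, because the outer weights might favor each pair exactly when it falls short. This is why Algorithm 1 charges the shortfalls to the pairs. The charges destroy the independence of the two points in a pair, but we will see that they change the weights by only a constant factor.

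**Lemma 3.5.** *If $r\ge1+\gamma\Phi+\mathsf C(\mathcal H,B+J)$, then Algorithm 1 has regret $O(rd\log T)$.*

*Proof.* The choice of $\eta$ meets both hypotheses of Lemma 3.3. It also gives
$$16\eta r\le\log2,\qquad 4\eta\le\theta/r,\qquad 16(2+\gamma)\eta\le1.$$
Write $a_t=a_\pi(f_t)$ and $\delta_t=\delta_\pi(f_t)$, viewed as functions of $\pi$. Let $P_t(u)\propto\exp(-\frac\eta2\sum_{j<t}f_j(u))$ on $\mathcal N$. Then
$$Q_t(u,v)\propto P_t(u)P_t(v)\exp\Bigl(-2\eta\sum_{j<t}s_j(u,v)\Bigr).$$
By Lemma 3.4 the last factor lies in $[1/2,1]$. So the density of $Q_t$ with respect to $P_t\otimes P_t$ lies in $[1/2,2]$, and
$$\operatorname{Var}_{Q_t}a_t\le2\operatorname{Var}_{P_t\otimes P_t}a_t=\tfrac12\mathbb E_{P_t\otimes P_t}\delta_t^2\le\mathbb E_{Q_t}\delta_t^2.$$
It follows that $\sigma_t^2\le2\mathbb E_{Q_t}\delta_t^2+8(2+\gamma)\mathbb E_{Q_t}s_t$, and therefore
$$2\eta\sigma_t^2\le\mathbb E_{Q_t}[s_t+\theta\delta_t^2/r].$$

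Now apply Lemma 3.1(3) with $\lambda=\theta$ to each proposal, and average using Jensen's inequality:
$$f_t(x_t)+\Gamma\|x_t-\bar x_t\|^p\le\mathbb E_{Q_t}[a_t+s_t-\theta\delta_t^2/r]\le\mathbb E_{Q_t}\ell_t-2\eta\sigma_t^2.$$
The negative term cancels the variance terms in both parts of Lemma 3.3. The total cost, including movement, is thus at most
$$\min_\pi\sum_t\ell_t(\pi)+\frac{2\log|\mathcal N|}\eta+\Gamma\Phi.$$
Choose $\pi=(u,u)$, where $u\in\mathcal N$ is within $1/T$ of the best fixed point. By Lemma 3.4, the regret is at most $1+16r+2d\log(3T)/\eta+\Gamma\Phi=O(rd\log T)$. □

### 3.3 Linear costs

Algorithm 1 keeps $T^{O(d)}$ pairs. For linear costs in setting (A), we can avoid this at the price of a larger factor in the regret. The following algorithm needs only convex minimization and means of log-concave densities in dimension $(k+1)d$.

For $w=(w_0,w_1,\dots,w_k)\in K^{k+1}$, define
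$$\ell_t(w)=\langle c_t,w_{h_t}\rangle+\Gamma\|w_{h_t}-w_0\|^p.$$
Put $\Lambda=1+(k+1)d\log T$, $M=C\Lambda^2r$, and $\eta=4\Lambda/M$, where $C$ is a sufficiently large constant. The algorithm works in epochs, and rounds are numbered from the start of the current epoch.

**Algorithm 3** Exponential weights with restarts.

> Start each epoch with $Q_1$ uniform on $K^{k+1}$.
> In round $t$:
> 1. Play $x_t=\mathbb E_{Q_t}w_{h_t}$, observe $c_t$, and set $Q_{t+1}\propto Q_te^{-\eta\ell_t}$.
> 2. Let $E_t(w)=\sum_{j\le t}\ell_j(w)-\min_{u\in K}\sum_{j\le t}\langle c_j,u\rangle$. If $\min E_t\le-M$, end the epoch.

**Lemma 3.6.** *If $r\ge1+\gamma\Phi+\mathsf C(\mathcal H,B)$, then Algorithm 3 has regret at most $M$ on every sequence with at most $B$ bad rounds.*

*Proof.* For large $C$ we have $\eta(1+\Gamma)\le1$ and $\eta\Gamma\Phi\le1$, so Lemma 3.3 applies with $\bar x_t=\mathbb E_{Q_t}w_0$. Within an epoch,
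$$\mathbb E_{Q_{t+1}}E_t\le-\tfrac1\eta\log\mathbb E_{Q_1}e^{-\eta E_t}\le\min E_t+M/4.\tag{3}$$
The first inequality is nonnegativity of relative entropy. The second follows by shrinking $K^{k+1}$ by a factor $1/T$ toward a minimizer, since $\Lambda/\eta=M/4$. Also $\min E_t\le0$, because all coordinates of $w$ may equal the best fixed point.

Fix a round $t$ of the epoch. Let $E=E_{t-1}$ and $G(w)=\Gamma\sum_{j<t}\|w_{h_j}-w_0\|^p$. Since the epoch has not ended, $E\ge-M$ everywhere. By (3), $\mathbb E_{Q_t}E\le M/4$. Let every coordinate of $w^*$ equal the best fixed point for the rounds before $t$. Then
$$-M\le E\Bigl(\frac{w+w^*}2\Bigr)=\tfrac12E(w)-\tfrac12(1-2^{-\epsilon})G(w),$$
so $\mathbb E_{Q_t}G=O(M)$.

Next take any $w,w'$, with midpoint $\bar w$. For each $h$, apply Lemma 3.1(1) to the hint $h$ and the pair $(w_h,w'_h)$, and then Lemma 3.1(3) with $\lambda=\theta/2$. Call the resulting point $z_h$, and set $z_0=\bar w_0$. We have $\gamma(\theta/2)^{-\epsilon}=2^\epsilon\Gamma$ and
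$$\|z_h-z_0\|^p\le2^\epsilon\bigl(\|z_h-\bar w_h\|^p+\|\bar w_h-\bar w_0\|^p\bigr).$$
The shortfalls of the responses sum to at most $2r$. Summing over $j<t$ therefore gives
$$-M\le E(z)\le E(\bar w)+(2^\epsilon-1)G(\bar w)+\theta r-\frac\theta{2r}\sum_{j<t}\langle c_j,w_{h_j}-w'_{h_j}\rangle^2.$$
Average the resulting inequality over independent $w,w'\sim Q_t$, using convexity of $E$ and $G$. Writing $\Sigma_{t,h}$ for the covariance of $w_h$ under $Q_t$, we obtain
$$\sum_{j<t}c_j^\top\Sigma_{t,h_j}c_j=O(rM).\tag{4}$$

Let $U_t=I+\sum_{j\le t:\,h_j=h_t}c_jc_j^\top$, and let $n_t$ be the number of terms in this sum. By (4), $\operatorname{tr}(U_t\Sigma_{t,h_t})=O(rM)$, and hence $\Sigma_{t,h_t}\preceq O(rM)\,U_t^{-1}$. The second term of $\ell_t$ lies in $[0,\Gamma]$ and has mean at most $(\mathbb E_{Q_t}G+\Gamma)/n_t$. Thus
$$\sigma_t^2\le O(rM)\,c_t^\top U_t^{-1}c_t+O(M)/n_t.$$
As in [12], we use $c_t^\top U_t^{-1}c_t\le\log\det U_t-\log\det(U_t-c_tc_t^\top)$. For each hint these terms telescope to at most $d\log(1+T)$. Hence $\sum_t\sigma_t^2=O(rM\Lambda)$ over the epoch.

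Jensen's inequality gives $\langle c_t,x_t\rangle+\Gamma\|x_t-\bar x_t\|^p\le\mathbb E_{Q_t}\ell_t$. By Lemma 3.3 and (3), the regret of an epoch of length $n$, including the move into it, is at most
$$\min E_n+M/4+O(\Lambda^2r)+\Gamma\Phi+\gamma.$$
The implicit constant does not depend on $C$, so this is at most $\min E_n+M$ for large $C$. Every completed epoch therefore has regret at most $0$, and the last epoch has regret at most $M$. The total regret is at most the sum over epochs. □

### 3.4 Selecting $r$

Lemmas 3.5 and 3.6 have the same form: once $r$ reaches a threshold $r^*$, the regret on every prefix is at most $Ar$, for a known factor $A$.

Start with $r=1$. Whenever the regret of the current run exceeds $Ar$, double $r$ and begin a new run. Each suffix of the sequence has at most $B$ bad rounds, so no run with $r\ge r^*$ is abandoned. A run contributes at most $Ar+1+2\gamma$, counting its last round and the move into it. The total regret is therefore $O(Ar^*)$. Finally, Lemma 3.2(1) gives $\gamma\Phi=O(1+\mathsf C)$. This proves the next two theorems.

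**Theorem 3.7.** *In each of the settings (A) and (B) there is a deterministic algorithm with the following guarantee. For every model $\mathcal H$ allowed by the setting, every $B$, and every sequence with at most $B$ bad rounds for $\mathcal H$, its regret is*
$$O(d\log T)\,\bigl(1+\mathsf C(\mathcal H,B+J)\bigr).$$

**Theorem 3.8.** *For linear costs in setting (A), Algorithm 3 with doubling has regret $O(k^2d^2\log^2T)\,(1+\mathsf C(\mathcal H,B))$, simultaneously for every $\mathcal H$ and $B$.*

Taking $N=1$ in Theorem 3.7 and applying Lemma 3.2(2) yields
$$\mathcal R^*(\mathcal H,B)\le O(d\log T)\,(1+\mathsf C(\mathcal H,B)).\tag{5}$$

### 3.5 Hints with $k$ values

In this subsection $K$ is the ball of radius $1/2$ about the origin, and $\mathcal F$ consists of the linear costs. Constants may also depend on $d$ and $k$. Our hint reports one of $d+1$ directions and one of $L$ ranges of lengths.

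**Theorem 3.9.** *Let $\kappa$ be as in (1). For each $T$ there is a model with $k$ hints such that $\mathsf C(\mathcal H,B)=O(T^{1/\kappa}+\sqrt B)$ for all $B$. By (5), its regret is $O((T^{1/\kappa}+\sqrt B)\log T)$.*

*Proof.* Let $R=T^{1/\kappa}$, $\rho_0=1$, and $\rho_{j+1}=(\rho_j/R)^\epsilon$. Thus $\rho_j=R^{-(\epsilon+\dots+\epsilon^j)}$. Let $\xi_0,\dots,\xi_d$ be the vertices of a regular simplex inscribed in the unit sphere. Every $c$ satisfies $\langle c,\xi_i\rangle\ge\|c\|/d$ for some $i$.

For $0\le i\le d$ and $0\le j<L$, declare the hint $(i,j)$ correct when
$$\langle c,\xi_i\rangle\ge\|c\|/d\quad\text{and}\quad\rho_{j+1}\le\|c\|\le\rho_j.$$
If $q\ge1$, the remaining hints are correct when $\|c\|\le\rho_L$. If $q=0$, we instead drop the lower limit on $\|c\|$ for $j=L-1$.

Let $r=C(R+\sqrt B)$ for a large constant $C$. Fix $\pi=(u,v)$ and let $\omega=\|u-v\|$. The parallelogram law gives $\|m_\pi\|\le1/2-\omega^2/4$. Respond to the hint $(i,j)$ with
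$$z=m_\pi-\lambda\xi_i,\qquad\lambda=2d\omega^2\rho_j/r.$$
For large $C$, we have $z\in K$ and $\gamma\lambda^\epsilon\le\rho_{j+1}/(2d)$. If the hint is correct, then $\delta_\pi(c)^2/r\le\omega^2\|c\|^2/r\le\lambda\|c\|/(2d)$. Hence
$$s(z,\pi,c)\le\frac\lambda{2d}\bigl[\rho_{j+1}-\|c\|\bigr]_+.$$
This vanishes unless $q=0$ and $j=L-1$. In that case it is at most $\rho_{L-1}\rho_L/r=R^2/(Tr)\le r/T$.

To the remaining hints respond with $z=m_\pi$. When such a hint is correct, the shortfall is at most $\rho_L^2/r=R^2/(Tr)\le r/T$. All these responses have shortfall $O(1/r)$ on every cost vector. Lemma 3.1(2) completes the proof. □

## 4 Lower bounds

We now show that (2) is a lower bound for every model. Sampling from $\mu$ alone would not suffice, since the learner could move once to a better region and stay there. We therefore mix $\mu$ with a linear loss that cancels the benefit of relocating. This extends the random signs used in [4].

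**Lemma 4.1.** *Fix $h,\pi,\mu$, with gap $\Delta$, and let $\bar f=\mathbb E_\mu f$. There is a vector $g$ with $\|g\|\le1$ such that, for all $x,x',y\in K$,*
$$\tfrac12\bigl(\bar f(x)+\gamma\|x-y\|^p\bigr)+\tfrac12\bigl(\langle g,x'\rangle+\gamma\|x'-y\|^p\bigr)\ge\tfrac12\bigl(a_\pi(\bar f)+\langle g,m_\pi\rangle\bigr)-\Delta.$$

*Proof.* Write $m=m_\pi$ and $\phi(w)=\gamma\|w\|^p$. Let $z$ minimize $\bar f(z)+\phi(z-m)$ on $K$, and put $\rho=\|z-m\|$ and $g=\nabla\phi(z-m)$. Optimality of $z$ and convexity of $\phi$ give
$$\bar f(x)\ge\bar f(z)-\langle g,x-z\rangle,\qquad\phi(w)\ge\phi(z-m)+\langle g,w-z+m\rangle.\tag{6}$$
Taking $x=m$ shows that $\bar f(m)-\bar f(z)\ge p\gamma\rho^p$. Since $\bar f$ is $1$-Lipschitz, $\|g\|=p\gamma\rho^\epsilon\le1$. Since $a_\pi(\bar f)\ge\bar f(m)$, we also have $\Delta\ge\epsilon\gamma\rho^p$.

Adding the two inequalities in (6), with $w=x-y$, gives
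$$\bar f(x)+\phi(x-y)\ge a_\pi(\bar f)-\Delta+\langle g,m-y\rangle.$$
The second inequality in (6), with $w=y-x'$, gives
$$\langle g,x'\rangle+\phi(x'-y)\ge\langle g,y\rangle-\epsilon\gamma\rho^p\ge\langle g,y\rangle-\Delta.$$
Average these two bounds. □

**Theorem 4.2.** *For every hint model and every integer $B\ge0$,*
$$\mathcal R^*(\mathcal H,B)\ge\mathsf C(\mathcal H,B)/300-\gamma-1.$$

*Proof.* Fix $h$, $\pi=(u,v)$, and $\mu$, and let $2r$ be the minimum in (2). Since $\mathcal R^*\ge0$, it suffices to prove $\mathcal R^*\ge r/150-\gamma$ when $r\ge50$.

Let $g$ be as in Lemma 4.1, and let $h'$ be a correct hint for $\langle g,\cdot\rangle$. Generate the rounds independently. With probability $1/2$, give the hint $h$ and draw the loss from $\mu$. Otherwise give the hint $h'$ and use the loss $\langle g,\cdot\rangle$.

Let $X_t=\delta_\pi(f_t)\in[-1,1]$ and $V'=\mathbb EX_t^2\ge V/2$. Then
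$$TV'\ge r^2,\qquad V'\ge r\Delta,\qquad BV'\ge r^2b.$$
Lemma 4.1 with $x=x'=y=u$, and again with $v$, gives $|\mathbb EX_t|\le2\Delta$.

Put $n=\lfloor r^2/(400V')\rfloor\le T$ and $\sigma=\sqrt{nV'}$. Since $r\ge50$ and $V'\le1$,
$$2\le r/22\le\sigma\le r/20,\qquad n\Delta\le\sigma/20,\qquad n|\mathbb EX_t|\le\sigma/10.$$
Let $S_t=\sum_{j\le t}X_j$. Expanding moments gives $\sigma^2\le\mathbb ES_n^2\le1.01\sigma^2$ and
$$\mathbb ES_n^4\le\sigma^2+4\sigma^2\tfrac\sigma{10}+3\sigma^4+6\sigma^2\bigl(\tfrac\sigma{10}\bigr)^2+\bigl(\tfrac\sigma{10}\bigr)^4\le4\sigma^4.$$
By Hölder's inequality, $\mathbb E|S_n|\ge(\mathbb ES_n^2)^{3/2}/(\mathbb ES_n^4)^{1/2}\ge\sigma/2$.

If $B=0$, then $b=0$ and we put $\tau=n$. Otherwise let $\tau$ be the earlier of $n$ and the time of the $B$th bad round. End the sequence at time $\tau$, so that it respects the budget. Markov's inequality gives $\Pr(\tau<n)\le1/400$. By Cauchy–Schwarz,
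$$\mathbb E|S_\tau|\ge\mathbb E|S_n|-\sqrt{\mathbb ES_n^2/400}\ge0.44\sigma.$$

Now fix any learner, and condition on its random bits and on the rounds before $t$. Let $y=x_{t-1}$, and let $x$ and $x'$ be its responses to $h$ and $h'$. By Lemma 4.1, its expected cost in round $t$, including movement, is at least $\mathbb E\,a_\pi(f_t)-\Delta$. In the first round we choose $y$ arbitrarily and lose at most $\gamma$.

The event $\{\tau\ge t\}$ depends only on earlier rounds, so we may sum these bounds up to $\tau$. The better of $u$ and $v$ has total loss $\sum_{t\le\tau}a_\pi(f_t)-|S_\tau|/2$. The expected regret is therefore at least
$$\tfrac12\mathbb E|S_\tau|-n\Delta-\gamma\ge0.17\sigma-\gamma\ge r/150-\gamma.\qquad\square$$

Consequently, $\mathsf C$ may be replaced by $\mathcal R^*$ in Theorems 3.7 and 3.8. Together with Lemma 3.2(2), this gives the first two results of the introduction.

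We next show that no model with $k$ hints improves on Theorem 3.9. The reason is that each scale of cost vectors requires $d+1$ hints of its own.

**Theorem 4.3.** *In the setting of Section 3.5, every model with $k$ hints has $\mathcal R^*(\mathcal H,B)=\Omega(T^{1/\kappa}+\sqrt B)$ for all sufficiently large $T$ and all $B\le T$.*

*Proof.* The quantity $\mathsf C$ is nondecreasing in $B$. By Theorem 4.2 and Lemma 3.2(1), it suffices to show that $r=1+\mathsf C(\mathcal H,0)$ satisfies $T=O(r^\kappa)$.

Let $e_1,\dots,e_d$ be the standard basis. For each $h$, apply Lemma 3.1(1) to the $d$ pairs $(e_i/2,-e_i/2)$, and let $z_h$ be the average of the responses. By convexity,
$$\langle c,z_h\rangle+\gamma\|z_h\|^p\le\frac rT-\frac{\|c\|^2}{dr}\qquad\text{for all }c\in\mathcal H_h.\tag{7}$$
Define $\rho_0=1$ and
$$\rho_{j+1}=\frac{\min(1,\gamma)}2\Bigl(\frac{\rho_j}{2dr}\Bigr)^\epsilon,\qquad I_j=\Bigl[\frac{\rho_j}{2dr},\ \Bigl(\frac{\rho_j}\gamma\Bigr)^{1/\epsilon}\Bigr].$$
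Then $\rho_j=\Theta(r^{-(\epsilon+\dots+\epsilon^j)})$ for $j\le L$. The right endpoint of $I_{j+1}$ is smaller than the left endpoint of $I_j$. So $I_0,\dots,I_j$ are pairwise disjoint whenever they are all nonempty.

Call $j$ *active* if $\rho_j^2\ge2dr^2/T$. Suppose that $j$ is active, $\|c\|=\rho_j$, and $h$ is correct for $c$. The right side of (7) is then at most $-\rho_j^2/(2dr)$. It follows that $\langle c,z_h\rangle<0$ and, by Cauchy–Schwarz, that $\|z_h\|\in I_j$.

For any $d$ vectors, some $c$ of length $\rho_j$ has nonnegative inner product with all of them: take it orthogonal to $d-1$ of the vectors and choose its sign. Hence, for each active $j$, at least $d+1$ hints have $\|z_h\|\in I_j$.

Since $k<(d+1)(L+1)$, some $j\le L$ is inactive. For the smallest such $j$,
$$T<2dr^2/\rho_j^2=O\bigl(r^{2(1+\epsilon+\dots+\epsilon^j)}\bigr).$$
This proves the claim unless $q=0$ and $j=L$. In that case the intervals $I_0,\dots,I_{L-1}$ account for all $k$ hints, so $\|z_h\|\ge\rho_{L-1}/(2dr)$ for every $h$. Applying (7) to $c=0$ gives $\gamma(\rho_{L-1}/(2dr))^p\le r/T$. Therefore
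$$T=O\bigl(r^{1+(1+\epsilon)(1+\epsilon+\dots+\epsilon^{L-1})}\bigr)=O(r^\kappa).\qquad\square$$

**Remark.** The term $J$ in Theorem 3.7 is necessary up to logarithmic factors. Start with a model from Theorem 3.9 and a unit vector $c$. Add $j\le T$ new hints, each a copy of a correct hint for either $c$ or $-c$. This gives $2^j$ models, all with the same value of $\mathsf C$. Choose one at random and present each new hint once, together with its cost vector. A learner that does not know the choice faces independent signs and has expected regret $\Omega(\sqrt j)$, although no hint is bad. The optimal regret over this family with $B=0$ is thus $\Omega(T^{1/\kappa}+\sqrt j)$. Theorems 3.7 and 3.9 give $\tilde O(T^{1/\kappa}+\sqrt j)$ in both settings (A) and (B).

## 5 Conclusions

Under movement costs, the value of a hint model is governed by a one-round problem involving two comparators. A learner can obtain this value without being given the meaning of the hints, and the same formula identifies the best hints with a fixed number of values.

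Our general bounds lose a factor $d\log T$, whereas those of [4] are dimension-free for their two models. It would be useful to know which geometries admit a dimension-free formula. It also remains open whether the guarantee of Theorem 3.7 can be attained in polynomial time for general convex losses.

## A Proof of Lemma 3.3

*Proof.* Let $Y=-\eta(\ell_t-\mathbb E_{Q_t}\ell_t)$ and $W=\mathbb E_{Q_t}e^Y$. Since $|Y|\le1$, we have $e^Y\le1+Y+Y^2$, so $1\le W\le1+\eta^2\sigma_t^2$. Hence
$$\mathbb E_{Q_t}\ell_t\le-\tfrac1\eta\log\mathbb E_{Q_t}e^{-\eta\ell_t}+\eta\sigma_t^2.$$
The logarithms telescope, which proves part 1.

Next, $|e^Y-1|\le2|Y|$, so
$$\|Q_{t+1}-Q_t\|_1=\frac{\mathbb E_{Q_t}|e^Y-W|}W\le\sqrt{\mathbb E_{Q_t}(e^Y-1)^2}\le2\eta\sigma_t.$$
Because $K$ has diameter $1$, this gives $\|\bar x_{t+1}-\bar x_t\|\le\eta\sigma_t\le1$.

For $y\in[0,1]$ we have $y^p\le\Phi(y^2+1/T)$. This is immediate for $p\ge2$. For $p<2$ it follows by treating $y\le T^{-1/2}$ and $y>T^{-1/2}$ separately. Since $\eta\Gamma\Phi\le1$, we obtain
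$$\Gamma\sum_t\|\bar x_{t+1}-\bar x_t\|^p\le\eta\sum_t\sigma_t^2+\Gamma\Phi.$$
Part 2 now follows by multiplying
$$\|x_{t+1}-x_t\|^p\le3^\epsilon\bigl(\|x_{t+1}-\bar x_{t+1}\|^p+\|\bar x_{t+1}-\bar x_t\|^p+\|\bar x_t-x_t\|^p\bigr)$$
by $\gamma$ and summing over $t<n$. □
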